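\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\renewcommand\d{\mathrm{d}}
\newcommand\one{\mathbf{1}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{Global convergence of the non-overlapping Schwarz method in time
for positive bilinear parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We analyze the classical non-overlapping Schwarz method in time for
semi-discrete parabolic optimal control problems in which the control
multiplies the state. The dynamics and the data are assumed to keep
the state and the adjoint state positive. The state cost is quadratic
with zero target, or a power of order between one and two, with
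nonnegative weights. The control may be localized and bounded. For
these nonlinear problems, the method converges geometrically to the
global minimizer from every positive initial guess, on any number $N$
of subdomains and without relaxation. For a small control penalty
$\nu$, $O(N\log(1/\nu))$ iterations halve an interface error
functional, and this order is sharp for the class. For stable,
irreducible, time-independent problems with nonzero source and running
cost, $O(\log^2(1/\nu))$ iterations suffice for any number of
subdomains of fixed length. Convergence can fail for every power
larger than two and for every positive target.
\end{abstract}

\section{Introduction}\label{sec:1}

In the classical Schwarz method~\cite{Schwarz1870}, neighboring
subdomains exchange Dirichlet values. For elliptic problems they then
have to overlap, unless the Dirichlet values are replaced by other
data, as in the Robin method of Lions~\cite{Lions1990}. Gander and
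Kwok~\cite{GanderKwok} found that overlap can be dispensed with when
one decomposes the time interval of a parabolic optimal control
problem. Gander and Lu~\cite{GanderLu} then compared eight ways of
exchanging Dirichlet or Neumann values between two time subdomains.
Their only useful Dirichlet variant, called SD$_1$, sends the state
forward and the adjoint state backward. Lu and Vanzan~\cite{LuVanzan}
bounded its convergence factor independently of the number of
subdomains, and Cocquet and Lu~\cite{CocquetLu} applied it to a
controllability problem. Related iterations are studied
in~\cite{Heinkenschloss,Kwok}.

All these analyses concern linear-quadratic problems. The nonlinear
results we know of use additional ingredients: a large overlap and a
good initial guess~\cite{Na}, Robin conditions with
under-relaxation~\cite{Krug}, intermediate targets computed by a
sequential coarse solve~\cite{Maday}, or an outer Newton-type
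iteration~\cite{Bhan}. This leaves open whether the convergence of
SD$_1$ without overlap is only a linear phenomenon. We show that it is
not, by studying the bilinear problem
\begin{equation}\label{eq:model}
\begin{aligned}
\min_{y,u}\ &\int_0^T G(t,y)\,\d t+G_T(y(T))
  +\frac\nu2\int_0^T\|u\|^2\,\d t,\\
&\text{subject to}\quad \dot y+Ay+uy=s,\quad y(0)=y_0,\quad
  0\le u\le\bar u .
\end{aligned}
\end{equation}
Here $\nu>0$, $y(t),u(t)\in\R^n$, and the constraint is a
semi-discretization of $\partial_ty+\mathcal Ly+uy=s$. The control is
thus an absorption rate, as in the removal of a pollutant or the
treatment of a cell population. Products, quotients, functions and
inequalities of vectors are taken componentwise, and
$\one:=(1,\dots,1)^T$. We use the inner product
$\ip ab:=\frac1n\sum_ia_ib_i$ and its norm, and $\|\cdot\|_\infty$ is
the supremum over components and, for functions, over time. The state
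costs are
\[
G(t,y)=\tfrac12\ip{W(t)y}{y}+\ip{h(t)}{y^\beta/\beta},\qquad
G_T(y)=\tfrac12\ip{W_Ty}{y}+\ip{h_T}{y^\beta/\beta},
\]
where $y^\beta/\beta$ means $\log y$ if $\beta=0$. Their gradients are
$r(y):=Wy+hy^{\beta-1}$ and $r_T(y):=W_Ty+h_Ty^{\beta-1}$. The choice
$W=I$, $W_T=\gamma I$, $h=h_T=0$ gives the functional
of~\cite{GanderLu} with zero target. The optimality system
of~\eqref{eq:model} is the nonlinear forward-backward system
\begin{equation}\label{eq:os}
\left\{
\begin{aligned}
\dot y+Ay+uy&=s, & y(0)&=y_0,\\
-\dot\lambda+A^T\lambda+u\lambda&=r(y), & \lambda(T)&=r_T(y(T)),\\
u&=\min\big((y\lambda)_+/\nu,\ \bar u\big).
\end{aligned}
\right.
\end{equation}
We make the following assumptions.
\begin{itemize}
\item[(A1)] $A$, $W$, $s$, $h$ are bounded measurable functions of
  $t$, the off-diagonal entries of $A$ are nonpositive, and
  $\bar u(t)\in[0,\infty]^n$ is measurable.
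\item[(A2)] $W$ and $W_T$ are symmetric with nonnegative entries,
  $s,h,h_T\ge0$, and $0\le\beta\le2$.
\item[(A3)] $y_0>0$, and the adjoint state belonging to $u=0$ is
  positive on $[0,T)$.
\end{itemize}
Assumption (A1) covers upwind finite differences for
advection-diffusion-reaction equations, and $A$ need not be symmetric
or stable. Setting $\bar u=0$ outside a region localizes the control.
The second part of (A3) holds if $r_T>0$, and also if $A$, $W$, $h$
are constant, $A$ is irreducible and $(W,h)\neq0$.

We split $(0,T)$ into the subdomains $I_j:=(t_{j-1},t_j)$, where
$0=t_0<\dots<t_N=T$ and $N\ge2$, and we set $H:=\min_j|I_j|$. In
Section~\ref{sec:2}, we construct an error functional which SD$_1$
never increases. In Section~\ref{sec:3}, we prove under (A1)--(A3)
that it decays geometrically from every positive initial guess, with
no smallness condition on the data, the horizon or the subdomains. To
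our knowledge, this is the first such result for SD$_1$ on a nonlinear
problem. In Section~\ref{sec:4}, we show for $1\le\beta\le2$ that the
iteration count is $O(N\log(1/\nu))$ as $\nu\to0$. By comparison, the
convergence factor in~\cite{GanderLu} for $\gamma=0$ and positive
definite $A$ leads to order $\nu^{-1/2}$ unrelaxed iterations. We also
prove weak scalability for stable, irreducible, time-independent
problems with nonzero source and running cost. For the heat equation
on a cube, this bound is independent of the mesh, even with localized
source, observation and control. In Section~\ref{sec:5}, we show that
the order $N\log(1/\nu)$ is attained, and that neither $\beta>2$ nor a
positive target can be allowed in general.

\section{Dirichlet transmission conditions}\label{sec:2}

We start from positive vectors $y_j^0(t_j)$ and
$\lambda_{j+1}^0(t_j)$, $1\le j<N$. For $k=1,2,\dots$, the parallel
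version of SD$_1$ solves on all subdomains $I_j$ simultaneously
\begin{equation}\label{eq:SD1}
\left\{
\begin{aligned}
\dot y_j^k+Ay_j^k+u_j^ky_j^k&=s, &
  y_j^k(t_{j-1})&=y_{j-1}^{k-1}(t_{j-1}),\\
-\dot\lambda_j^k+A^T\lambda_j^k+u_j^k\lambda_j^k&=r(y_j^k), &
  \lambda_j^k(t_j)&=\lambda_{j+1}^{k-1}(t_j),\\
u_j^k&=\min\big((y_j^k\lambda_j^k)_+/\nu,\ \bar u\big),
\end{aligned}
\right.
\end{equation}
where the conditions at $t=0$ and $t=T$ are those of~\eqref{eq:os}. We
drop the index $j$ for functions defined piecewise on $(0,T)$.

We often use the comparison principle. If a bounded matrix function
$B$ has nonpositive off-diagonal entries, then the propagator of
$\dot v+Bv=0$ has nonnegative entries and a positive diagonal. A
diagonal perturbation of $B$ of size at most $C$ changes each entry by
a factor between $e^{-CT}$ and $e^{CT}$.

Problem~\eqref{eq:model} has a minimizer by the direct method. Indeed,
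$y$ is bounded above by the uncontrolled state and satisfies
$y_i(t)\ge y_{0,i}\exp(-\int_0^t(A_{ii}+u_i))$. Hence the cost is
coercive in $L^2$, and weak convergence of controls implies uniform
convergence of states. Every minimizer satisfies~\eqref{eq:os}. The
problems~\eqref{eq:SD1} have solutions for the same reason: they are
optimality systems on $I_j$, with the final cost
$\ip{\lambda_{j+1}^{k-1}(t_j)}{y(t_j)}$ when $j<N$.

The control of any such solution is bounded. Therefore $y>0$ on
$\overline{I_j}$, and $\lambda>0$ on $\overline{I_j}$ if $j<N$. On
$I_N$, any two adjoint states belonging to bounded controls and
positive states are within constant factors of each other, because
this holds for the propagators and for $r$ and $r_T$ in Duhamel's
formula. By (A3), they are positive except possibly at $t=T$. All
transmitted values thus remain positive.

Our first tool is a discrete form of the general relative entropy
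inequality of Michel, Mischler and Perthame~\cite{MMP}. For a convex
function $\psi\in C^1(0,\infty)$, set $\Psi(v,v_*):=v_*\psi(v/v_*)$
and $\Psi(0,0):=0$. This function is convex and positively
homogeneous, hence subadditive. Suppose that $v,v_*>0$ satisfy
\[
\dot v+Bv=f-wv,\qquad \dot v_*+Bv_*=f_*,
\]
where $B$ is as above and $f,f_*\ge0$ vanish in the same components.
The linear form $\Gamma_i:=\nabla\Psi(v_i,v_{*,i})$ satisfies
$\Gamma_i\le\Psi$, with equality at $(v_i,v_{*,i})$. Applying it to
the $i$th components of the two equations, we get for $z:=\Psi(v,v_*)$
\[
\dot z_i+B_{ii}z_i=\sum_{l\ne i}|B_{il}|\,\Gamma_i(v_l,v_{*,l})
 +\Gamma_i(f_i,f_{*,i})-v_i\psi'(v_i/v_{*,i})w_i ,
\]
and therefore
\begin{equation}\label{eq:gre}
\dot z+Bz\le\Psi(f,f_*)-v\,\psi'(v/v_*)\,w .
\end{equation}
The same inequality holds backward in time with $B^T$ in place of $B$.

To measure errors, we take for $\psi$ and $\Psi$ the functions
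\[
\varphi(p):=p+\frac1p-2,\qquad
\Phi(v,v_*):=v_*\varphi(v/v_*)=\frac{(v-v_*)^2}{v}.
\]
The symmetry $\varphi(p)=\varphi(1/p)$ is what will give a sign to the
nonlinear terms. Let $(y,\lambda,u)$ and $(y_*,\lambda_*,u_*)$ be two
solutions of a subdomain problem on $I_j$, with possibly different
positive interface data. We set
\begin{gather*}
p:=y/y_*,\quad q:=\lambda/\lambda_*,\quad w:=u-u_*,\quad
m_*:=y_*\lambda_*,\quad r_*:=r(y_*),\\
B:=A+\operatorname{diag}(u_*),\quad \xi:=\Phi(y,y_*),\quad
\eta:=\Phi(\lambda,\lambda_*),\quad g:=\Phi(r(y),r_*),\\
a:=-(p-1/p)w,\quad b:=-(q-1/q)w,\quad \theta:=-(a+b).
\end{gather*}
The ratios $p$ and $q$ are bounded above and away from zero, so $\xi$
and $\eta$ are Lipschitz on $\overline{I_j}$, also when $j=N$.
Inequality~\eqref{eq:gre} gives
\begin{equation}\label{eq:xieta}
\dot\xi+B\xi\le y_*a,\qquad -\dot\eta+B^T\eta\le\lambda_*b+g .
\end{equation}

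We first bound the coupling through the cost. Since
$\varphi(e^x)=2\cosh x-2$ and $|\beta-1|\le1$, we have
$\varphi(p^{\beta-1})\le\varphi(p)$. Subadditivity of $\Phi$ then
yields $g\le W\xi+hy_*^{\beta-1}\varphi(p)$. We take the inner product
with $y_*$ and use $W=W^T$. The same argument applies to
$\eta(T)=\Phi(r_T(y(T)),r_T(y_*(T)))$ when $j=N$. We obtain
\begin{equation}\label{eq:cost}
\ip{y_*}{g}\le\ip{r_*}{\xi},\qquad
\ip{y_*}{\eta}(T)\le\ip{\lambda_*}{\xi}(T).
\end{equation}

For the coupling through the control, we claim that in each component
\begin{equation}\label{eq:key}
\theta\ge8\big(\sqrt u-\sqrt{u_*}\big)^2,\qquad
a_++b_+\le2\sqrt{u_*\,\theta\,\big(\varphi(p)+\varphi(q)\big)} .
\end{equation}
There is nothing to prove if $w=0$. Otherwise $\bar u>0$, and the
formula for the control shows that $u/u_*$ lies between $1$ and $pq$.
In particular,
\begin{equation}\label{eq:w}
(pq-1)w>0,\qquad |w|\le u_*\big(\max\{pq,1/(pq)\}-1\big).
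\end{equation}
Using $p+q\ge2\sqrt{pq}$, we find
\[
\theta=(p+q)\Big(1-\frac1{pq}\Big)w
\ge2\Big|\sqrt{pq}-\frac1{\sqrt{pq}}\Big|\,|w|
\ge\frac{2w^2}{\sqrt{uu_*}}\ge8\big(\sqrt u-\sqrt{u_*}\big)^2,
\]
which is the first claim. As $a+b\le0$, at most one of $a$ and $b$ is
positive, and by symmetry in $p$ and $q$ it suffices to treat $a>0$.
The substitution $(p,q,w)\mapsto(1/p,1/q,-w)$ preserves~\eqref{eq:w},
$a$, $\theta$ and $\varphi(p)$, so we may also assume $w>0$. Then
$p<1<pq$, and~\eqref{eq:w} gives
\[
u_*\theta=u_*\Big(\frac1p+\frac1q\Big)(pq-1)w\ge\frac{w^2}p,\qquad
a^2=\varphi(p)(1+p)^2\,\frac{w^2}p\le4\varphi(p)\,u_*\theta .
\]
This proves the second claim. Neither claim requires $p$ or $q$ to be
close to one.

We now test~\eqref{eq:xieta} with $\lambda_*$ and $y_*$. The equations
$-\dot\lambda_*+B^T\lambda_*=r_*$ and $\dot y_*+By_*=s\ge0$, together
with~\eqref{eq:cost}, give
\begin{equation}\label{eq:balance}
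\frac{\d}{\d t}\ip{\lambda_*}{\xi}\le\ip{m_*}{a}-\ip{r_*}{\xi},\qquad
-\frac{\d}{\d t}\ip{y_*}{\eta}\le\ip{m_*}{b}+\ip{r_*}{\xi}.
\end{equation}
The cost terms cancel in the sum, and integration leads to
\begin{equation}\label{eq:local}
\Big[\ip{\lambda_*}{\xi}-\ip{y_*}{\eta}\Big]_{t_{j-1}}^{t_j}
+\int_{I_j}\ip{m_*}{\theta}\,\d t\le0 .
\end{equation}
If the two solutions have the same data, the bracket is nonnegative,
where we use~\eqref{eq:cost} if $j=N$. Then $u=u_*$ by~\eqref{eq:key},
and hence $y=y_*$ and $\lambda=\lambda_*$. The subdomain problems
therefore have unique solutions. The same argument on $(0,T)$ shows
that~\eqref{eq:os} has a unique solution, which must be the minimizer
of~\eqref{eq:model}.

From now on, $(y_*,\lambda_*,u_*)$ denotes this solution, and
$\xi^k,\eta^k,\theta^k,\dots$ are the quantities above for the $k$th
iterate. We define the interface error
\begin{equation}\label{eq:E}
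E_k:=\sum_{j=1}^{N-1}\bigg(
\Big\langle\lambda_*,\frac{(y_j^k-y_*)^2}{y_j^k}\Big\rangle
+\Big\langle y_*,\frac{(\lambda_{j+1}^k-\lambda_*)^2}{\lambda_{j+1}^k}
\Big\rangle\bigg)(t_j).
\end{equation}
As in the energy method of~\cite{Lions1990}, we sum~\eqref{eq:local}
over $j$. By the transmission conditions, the interface terms add up
to $E_k-E_{k-1}$. The terms at $0$ and $T$ are nonnegative, because
$\xi^k(0)=0$ and by~\eqref{eq:cost}. This proves our first result.

\begin{theorem}\label{thm:monotone}
Under (A1)--(A3), system~\eqref{eq:os} has a unique solution, and it
gives the global minimizer of~\eqref{eq:model}. For every positive
initial guess, the iterates~\eqref{eq:SD1} are uniquely defined, and
\begin{equation}\label{eq:decrease}
E_{k-1}-E_k\ge\int_0^T\ip{m_*}{\theta^k}\,\d t
\ge8\int_0^T\big\langle m_*,\big(\sqrt{u^k}-\sqrt{u_*}\big)^2
\big\rangle\,\d t .
\end{equation}
\end{theorem}

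\section{Convergence estimate}\label{sec:3}

To obtain a rate, we bound the sum of all errors $E_k$ by a multiple
of $E_0$. Let $\Pi(t,\tau)\ge0$, $t\ge\tau$, be the propagator of
$\dot v+Bv=0$. We define nonnegative matrices $P(\tau,t)$ by
\[
P(\tau,t)c:=\frac{\Pi(t,\tau)^T(\lambda_*(t)c)}{\lambda_*(\tau)}
\quad(t>\tau),\qquad
P(\tau,t)c:=\frac{\Pi(\tau,t)(y_*(t)c)}{y_*(\tau)}\quad(t<\tau).
\]
We have $\partial_t(\Pi(t,\tau)^T\lambda_*(t))=-\Pi(t,\tau)^Tr_*\le0$
and $\partial_t(\Pi(\tau,t)y_*(t))=\Pi(\tau,t)s\ge0$. Consequently,
\begin{equation}\label{eq:sub}
P(\tau,t)\one\le\one,\quad\text{and $P(\tau,t)\one$ does not increase
as $t$ moves away from $\tau$.}
\end{equation}
For a nonnegative $\R^n$-valued measure $\kappa$ on $(0,T)$, let
\[
[\kappa]:=\sup_{0\le\tau<T}\Big\|\int_{t>\tau}P(\tau,t)\,\d\kappa(t)
\Big\|_\infty
+\sup_{0<\tau\le T}\Big\|\int_{t<\tau}P(\tau,t)\,\d\kappa(t)
\Big\|_\infty .
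\]
The rate will depend on two numbers, which by~\eqref{eq:sub} satisfy
\begin{equation}\label{eq:constants}
\ell:=\Big[\sum_{j=1}^{N-1}\one\,\delta_{t_j}\Big]\le2(N-1),\qquad
\Lambda:=[u_*\,\d t]\le2T\|u_*\|_\infty .
\end{equation}
The matrices $P$ are Doob transforms of $\Pi$. They describe a
particle that is emitted by $y_0$ or $s$, survives the optimal
control, and is then counted in the cost. In this picture, $\ell$
measures how many interfaces the particle crosses, and $\Lambda$ how
much control it is exposed to.

Fix $K\ge1$ and set $X:=\sum_{k=1}^K\xi^k$ and
$Y:=\sum_{k=1}^K\eta^k$. At the interfaces, we take $X$ continuous
from the left and $Y$ from the right. We have $X(0)=0$, and the
transmission conditions make the jumps telescope:
\[
X(t_j+)-X(t_j)\le\xi_j^0(t_j),\qquad
Y(t_j-)-Y(t_j)\le\eta_{j+1}^0(t_j).
\]
Summing~\eqref{eq:xieta} over $k$ and using Duhamel's formula across
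all subdomains, we get
\begin{equation}\label{eq:duhamel}
X(t)\le\int_{\tau<t}\Pi(t,\tau)\,\d\sigma(\tau),\qquad
Y(t)\le\int_{\tau>t}\Pi(\tau,t)^T\,\d\sigma'(\tau),
\end{equation}
with the nonnegative measures on $[0,T]$
\begin{align*}
\d\sigma&:=\sum_{j=1}^{N-1}\xi_j^0(t_j)\,\delta_{t_j}
  +\sum_{k=1}^Ky_*a_+^k\,\d\tau,\\
\d\sigma'&:=\sum_{j=1}^{N-1}\eta_{j+1}^0(t_j)\,\delta_{t_j}
  +\sum_{k=1}^K\lambda_*b_+^k\,\d\tau
  +\sum_{k=1}^Kg^k\,\d\tau+Y(T)\,\delta_T .
\end{align*}
We bound their masses by the finite number
\[
S:=E_0+\sum_{k=1}^K\int_0^T\ip{m_*}{a_+^k+b_+^k}\,\d t .
\]
By~\eqref{eq:cost}, and by the first inequality in~\eqref{eq:balance}
summed over $k$ and integrated over $(0,T)$, the last two terms of
$\sigma'$ satisfy
\[
\sum_{k=1}^K\int_0^T\ip{y_*}{g^k}\,\d t+\ip{y_*}{Y}(T)
\le\int_0^T\ip{r_*}{X}\,\d t+\ip{\lambda_*}{X}(T)
\le\int\ip{\lambda_*}{\d\sigma}.
\]
The first two terms of $\sigma'$ contribute exactly
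$S-\int\ip{\lambda_*}{\d\sigma}$ to $\int\ip{y_*}{\d\sigma'}$. Hence
both $\int\ip{\lambda_*}{\d\sigma}$ and $\int\ip{y_*}{\d\sigma'}$ are
at most $S$. From~\eqref{eq:duhamel} and Fubini's theorem we now
obtain, for every $\kappa$,
\begin{equation}\label{eq:test}
\begin{aligned}
\int\ip{\lambda_*X+y_*Y}{\d\kappa}
&\le\int\Big\langle\lambda_*\,\d\sigma(\tau),
   \int_{t>\tau}P(\tau,t)\,\d\kappa(t)\Big\rangle\\
&\quad+\int\Big\langle y_*\,\d\sigma'(\tau),
   \int_{t<\tau}P(\tau,t)\,\d\kappa(t)\Big\rangle
\le[\kappa]\,S .
\end{aligned}
\end{equation}

We use this estimate twice. With $\d\kappa=u_*\,\d t$, it reads
\[
\sum_{k=1}^K\int_0^T
\big\langle m_*,u_*\big(\varphi(p^k)+\varphi(q^k)\big)\big\rangle\,\d t
\le\Lambda S .
\]
By~\eqref{eq:decrease}, we also have
$\sum_k\int_0^T\ip{m_*}{\theta^k}\,\d t\le E_0$. The second inequality
in~\eqref{eq:key} and the Cauchy--Schwarz inequality therefore give
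\[
S\le E_0+2\sqrt{\Lambda SE_0}\le E_0+2\Lambda E_0+\tfrac12S,
\]
that is, $S\le2(1+2\Lambda)E_0$. With
$\kappa=\sum_j\one\,\delta_{t_j}$, the left-hand side
of~\eqref{eq:test} equals $\sum_{k=1}^KE_k$. As $E_k$ is
nonincreasing,
\begin{equation}\label{eq:sum}
KE_K\le\sum_{k=1}^KE_k\le2\ell(1+2\Lambda)E_0 .
\end{equation}
The constant does not depend on the initial guess. Restarting from any
iterate, we see that $\lceil4\ell(1+2\Lambda)\rceil$ iterations always
halve the error.

Since $m_*(t_j)>0$, the interface values converge. The states $y^k$
are then uniformly bounded, because $u^k\ge0$. On each subdomain,
\[
-\frac{\d}{\d t}\ip{y^k}{\lambda^k}\le\ip{r(y^k)}{y^k}
=\ip{Wy^k}{y^k}+\ip{h}{(y^k)^\beta},
\]
and $\ip{y^k}{\lambda^k}$ is bounded at the right endpoint. Thus
$y^k\lambda^k$ and $u^k$ are uniformly bounded as well.
Summing~\eqref{eq:decrease} shows that $u^k\to u_*$ almost everywhere,
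and hence in $L^2$. Gronwall's lemma then gives uniform convergence,
first of $y^k$ and then of $\lambda^k$. We have proved our main
result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For every $\nu>0$, every decomposition and every
positive initial guess, the Schwarz algorithm~\eqref{eq:SD1} satisfies
\[
E_{k+K_*}\le\tfrac12E_k\quad\text{for all }k\ge0,\qquad
K_*:=\big\lceil4\ell(1+2\Lambda)\big\rceil\le8N(1+2\Lambda),
\]
with $\ell$ and $\Lambda$ from~\eqref{eq:constants}. The controls
converge in $L^2$ to the global minimizer of~\eqref{eq:model}, and the
states and adjoint states converge uniformly. If $\bar u$ is bounded,
then $K_*\le8N(1+4T\|\bar u\|_\infty)$, independently of $\nu$, $A$
and $n$.
\end{theorem}

\begin{remark}
The alternating version of SD$_1$ in~\cite{GanderLu} uses
$y_j^k(t_{j-1})=y_{j-1}^k(t_{j-1})$. Then $\xi^k$ has no jumps, and
the same proof gives~\eqref{eq:decrease} and~\eqref{eq:sum}, with only
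the adjoint terms kept in~\eqref{eq:E}. The parallel version of
SD$_2$, which sends $y$ backward and $\lambda$ forward, inverts the
map~\eqref{eq:SD1}. As long as it has positive iterates, its error
therefore at least doubles every $K_*$ iterations. The direction of
the exchange is thus as decisive here as in the linear case.
\end{remark}

\begin{remark}
Positivity has been used for such systems before. It makes certain
bilinear control problems convex~\cite{Colaneri,Rantzer}. For
$\beta=0$, $W=W_T=0$, $s=h=0$ and $\bar u=\infty$,
system~\eqref{eq:os} is, after time reversal, the semi-discrete
Hopf--Cole form of a mean field game with quadratic Hamiltonian and
density $y\lambda$. Gu\'eant~\cite{Gueant} solves such games by
monotone sweeps over the whole time interval, using the fact that a
larger $y$ produces a smaller $\lambda$. That order property can fail
for a quadratic cost, and our proof does not use it.
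\end{remark}

\section{Small penalization and many subdomains}\label{sec:4}

We now bound $\ell$ and $\Lambda$ in terms of the data. In this
section we assume $1\le\beta\le2$, which is no restriction for a
purely quadratic cost. Then $r$ and $r_T$ are nondecreasing, and
\begin{equation}\label{eq:subhom}
r(\varepsilon y)\ge\varepsilon r(y),\qquad
r_T(\varepsilon y)\ge\varepsilon r_T(y)\qquad
\text{for }0<\varepsilon\le1 .
\end{equation}
Fix $\omega>0$. Let $(y^+,\lambda^+)$ and $(y^-,\lambda^-)$ solve the
first two lines of~\eqref{eq:os} with the constant controls
$u=-\omega\one$ and $u=\omega\one$, respectively. These functions do
not depend on $\nu$ or $\bar u$. By comparison, $y_*,y^-\le y^+$ and
$\lambda_*,\lambda^-\le\lambda^+$. With $\log_+x:=\max(\log x,0)$, we
set
\begin{equation}\label{eq:L}
M:=\|y^+\lambda^+\|_\infty,\qquad
L:=\log\Big\|\frac{y^+}{y^-}\Big\|_\infty
+\log\Big\|\frac{\lambda^+}{\lambda^-}\Big\|_\infty
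+2\log_+\frac M{\nu\omega}.
\end{equation}

We first bound the optimal solution from below. Let
$\varepsilon:=\min(1,\nu\omega/M)$, $\underline y:=\varepsilon y^-$
and $\underline\lambda:=\varepsilon\lambda^-$. Since
$\lambda^+\underline y/\nu\le\omega$ and $u_*\le\lambda^+y_*/\nu$, we
have
\[
\dot{\underline y}+A\underline y+\nu^{-1}\lambda^+\underline y^2
\le\varepsilon s\le s\le\dot y_*+Ay_*+\nu^{-1}\lambda^+y_*^2 .
\]
The difference $y_*-\underline y$ is thus a supersolution of a linear
equation with the bounded potential
$\nu^{-1}\lambda^+(y_*+\underline y)$, and it is nonnegative at $t=0$.
Hence $y_*\ge\varepsilon y^-$. Using~\eqref{eq:subhom}, we obtain in
the same way
\[
-\dot{\underline\lambda}+A^T\underline\lambda
+\nu^{-1}y^+\underline\lambda^2
\le\varepsilon r(y^-)\le r_*
\le-\dot\lambda_*+A^T\lambda_*+\nu^{-1}y^+\lambda_*^2
\]
and $\underline\lambda(T)\le\lambda_*(T)$. Hence
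$\lambda_*\ge\varepsilon\lambda^-$.

Next, we apply~\eqref{eq:gre} with $\psi=-\log$, $v=y^+$, $v_*=y_*$
and $w=-(u_*+\omega\one)$. The function $\zeta:=y_*\log(y^+/y_*)\ge0$
then satisfies $\dot\zeta+B\zeta\ge y_*(u_*+\omega\one)$. Likewise,
$\zeta':=\lambda_*\log(\lambda^+/\lambda_*)\ge0$ satisfies
$-\dot\zeta'+B^T\zeta'\ge\lambda_*(u_*+\omega\one)$ on $(0,T)$,
because $r(y^+)\ge r_*$. Duhamel's formula gives
\begin{align*}
\int_0^\tau P(\tau,t)(u_*+\omega\one)\,\d t
&\le\log\frac{y^+(\tau)}{y_*(\tau)}
 \le\log\frac{y^+(\tau)}{\varepsilon y^-(\tau)},\\
\int_\tau^TP(\tau,t)(u_*+\omega\one)\,\d t
&\le\log\frac{\lambda^+(\tau)}{\lambda_*(\tau)}
 \le\log\frac{\lambda^+(\tau)}{\varepsilon\lambda^-(\tau)} .
\end{align*}
These bounds are an analytic form of the Gibbs variational inequality.
They show that $[(u_*+\omega\one)\,\d t]\le L$, and so $\Lambda\le L$
and $[\one\,\d t]\le L/\omega$.

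To bound $\ell$, consider the interfaces on one side of $\tau$.
By~\eqref{eq:sub}, the nearest one contributes at most $\one$. Each
further one contributes at most the mean value of $P(\tau,\cdot)\one$
over the adjacent subdomain on the side of $\tau$. We conclude that
\begin{equation}\label{eq:apriori}
\Lambda\le L,\qquad \ell\le2+\frac L{\omega H}.
\end{equation}

A choice that is always available is $\omega=1/T$. Let
$(y^\circ,\lambda^\circ)$ be the state and adjoint state for $u=0$. By
comparison and~\eqref{eq:subhom},
\[
e^{-1}y^\circ\le y^\pm\le e\,y^\circ,\qquad
e^{-2}\lambda^\circ\le\lambda^\pm\le e^2\lambda^\circ .
\]
Thus $L\le12+2\log_+(T\|y^\circ\lambda^\circ\|_\infty/\nu)$, which we
insert into Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:log}
Assume (A1)--(A3) and $1\le\beta\le2$. For every decomposition and
every control bound $\bar u$, including $\bar u=\infty$,
\[
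K_*\le8N\Big(25+4\log_+\frac{T\|y^\circ\lambda^\circ\|_\infty}{\nu}
\Big).
\]
\end{theorem}

The factor $N$ disappears if $L$ stays bounded as $T\to\infty$ for a
fixed $\omega$. We prove this under the following condition on the
uncontrolled problem.
\begin{itemize}
\item[(S)] $A$, $W$, $s$, $h$ do not depend on $t$. There are
  $C_0\ge1$, $d\in[C_0^{-1},C_0]$ and vectors $v,v'>0$ such that
  \[
  C_0^{-1}\ip{v'}{z}\,v\le e^{d\tau}e^{-\tau A}z\le C_0\ip{v'}{z}\,v
  \qquad\text{for all }z\ge0,\ \tau\ge1 .
  \]
  The entries of $v$, $v'$, $y_0$, $s$, $r(\one)$, $r_T(\one)$, and of
  $e^{-\tau A}\one$ and $e^{-\tau A^T}\one$ for $0\le\tau\le1$, are at
  most $C_0$. Finally, $\ip{v'}{s}\ge C_0^{-1}$ and
  $\ip{v}{r(v)}\ge C_0^{-1}$.
\end{itemize}
For time-independent data, (S) holds with some $C_0$ whenever $A$ is
irreducible with all eigenvalues in the open right half-plane,
$s\ne0$ and $(W,h)\ne0$. Indeed, $e^{-\tau A}$ then has positive
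entries for $\tau>0$. By the Perron--Frobenius theorem,
$e^{d\tau}e^{-\tau A}$ tends to a positive matrix of rank one, where
$d>0$ is the principal eigenvalue of $A$.

For the standard finite difference Dirichlet Laplacian on the unit
cube, $C_0$ can be chosen independently of the mesh. In one dimension,
the eigenvectors $v_k=\sqrt2\sin(k\pi x)$ satisfy $|v_k|\le kv_1$, and
the eigenvalues satisfy $4k^2\le d_k\le\pi^2k^2$. For $\tau\ge1$, the
first term in the spectral expansion of $e^{-\tau A}$ therefore gives
each entry with a relative error of at most
$\sum_{k\ge2}k^2e^{\pi^2-4k^2}<\frac12$. In higher dimensions, one
takes tensor products. The bound on $e^{-\tau A}\one$ is the discrete
maximum principle. The remaining conditions hold uniformly on all
sufficiently fine meshes if the data are bounded, $W$ and $W_T$ are
diagonal, and each of $s$ and $W$ is bounded below by a positive
constant on some fixed ball.

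Assume (S), take $\omega=d/2$, and let $C\ge1$ denote constants that
depend only on $C_0$. We have
\begin{align*}
y^\pm(t)&=e^{-t(A\mp\omega I)}y_0
  +\int_0^te^{-\tau(A\mp\omega I)}s\,\d\tau,\\
\lambda^\pm(t)&=e^{-(T-t)(A^T\mp\omega I)}r_T(y^\pm(T))
  +\int_0^{T-t}e^{-\tau(A^T\mp\omega I)}r(y^\pm(t+\tau))\,\d\tau .
\end{align*}
The two-sided bound in (S) also holds for $A^T$, with $v$ and $v'$
exchanged. It follows that $y^+\le C$, then that $\lambda^+\le C$, and
so $M\le C$. We call the time appearing in an exponential the age of
that contribution. The contributions to $y^+(t)$ of age at most $3$
are bounded by $e^{3d}$ times the corresponding ones to $y^-(t)$.
Older contributions occur only if $t>3$, and they add up to at most
$Cv$. On the other hand,
\[
y^-(t)\ge\int_1^2e^{-\tau(A+\omega I)}s\,\d\tau\ge C^{-1}v
\qquad\text{for }t\ge2 .
\]
Hence $y^+\le Cy^-$ on $[0,T]$. By~\eqref{eq:subhom}, this implies
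$r(y^+)\le Cr(y^-)$ and $r_T(y^+)\le Cr_T(y^-)$. The contributions to
$\lambda^+(t)$ of age at most $3$ are therefore bounded by
$C\lambda^-(t)$. Older ones occur only if $T-t>3$, and they add up to
at most $Cv'$. In that case,
\[
\lambda^-(t)\ge\int_2^3e^{-\tau(A^T+\omega I)}r(y^-(t+\tau))\,\d\tau
\ge C^{-1}\ip{v}{r(v)}\,v'\ge C^{-1}v' .
\]
Thus $\lambda^+\le C\lambda^-$, and $L\le C+2\log_+(1/\nu)$.
Combining this with~\eqref{eq:apriori} proves that the method is
weakly scalable.

\begin{theorem}\label{thm:scalable}
Assume (A1)--(A3), $1\le\beta\le2$ and (S). Then, from every positive
initial guess, the error~\eqref{eq:E} is halved every
\[
K_*\le C\,\Big(1+\frac1H\Big)\Big(1+\log_+\frac1\nu\Big)^2
\]
iterations, where $C$ depends only on $C_0$. In particular, the bound
does not depend on the number of subdomains, the horizon $T$, the
control region or the control bounds.
\end{theorem}

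\section{Scalar examples and comments}\label{sec:5}

We test the sharpness of these results with $n=1$, $A=0$, $s=0$, $G=0$
and $\bar u=\infty$. This is the heat equation with Neumann boundary
conditions and spatially constant data. On each subdomain, $y\lambda$
and hence $u$ are constant. For positive data, a subdomain problem
with prescribed $\lambda(t_j)$ reduces to the equation
\[
\nu u=y(t_{j-1})\,\lambda(t_j)\,e^{-u|I_j|},
\]
whose solution depends smoothly on the data. Let $x_j$ and $z_j$ be
the errors in $\log y$ and $-\log\lambda$ at $t_j$, and let
$c_j:=u_*|I_j|$. To first order, the error in $\log u$ on $I_j$ is
$\mu=(x_{j-1}-z_j)/(1+c_j)$. The new interface errors are
\begin{equation}\label{eq:lin}
x_j'=x_{j-1}-c_j\mu=\frac{x_{j-1}+c_jz_j}{1+c_j},\qquad
z_{j-1}'=z_j+c_j\mu=\frac{c_jx_{j-1}+z_j}{1+c_j}.
\end{equation}

Take first $G_T(y)=y$, $y_0=1$ and equal subdomains. Then
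$y^\circ\lambda^\circ=1$, $x_0=z_N=0$, and $c_j=c:=U/N$, where
$U:=u_*T$ solves $Ue^U=T/\nu$. Since $Ue^U\le e^{2U}$, we have
$U\ge\frac12\log_+(T/\nu)$. Let $J$ be the matrix of~\eqref{eq:lin}
acting on $(x_j,z_j)_{1\le j<N}$. To leading order,
$E=m_*\sum_j(x_j^2+z_j^2)$, so $\|J\|_2\le1$ by
Theorem~\ref{thm:monotone}. If $K$ iterations halve the error for all
initial guesses, then also $\|J^K\|_2\le2^{-1/2}$, and the Neumann
series gives
\[
\|(I-J)^{-1}\|_2\le\frac K{1-2^{-1/2}}\le\frac72K .
\]
Substitution in~\eqref{eq:lin} shows that $(I-J)^{-1}$ maps the vector
of ones to
\[
x_j=j+c\,j(N-j),\qquad z_j=N-j+c\,j(N-j).
\]
The mean of these entries is $N/2+(N+1)U/6$, and it is a lower bound
for $\|(I-J)^{-1}\|_2$. Hence $K\ge N(3+U)/21$, and
Theorem~\ref{thm:log} is sharp up to an absolute constant.

\begin{theorem}\label{thm:lower}
For the scalar problem with $G_T(y)=y$, $y_0=1$ and $N\ge2$ equal
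subdomains, suppose that $E_K\le\frac12E_0$ for every positive initial
guess. Then
\[
K\ge\frac N{42}\Big(6+\log_+\frac T\nu\Big).
\]
\end{theorem}

We finally leave the class (A2) and consider $G_T(y)=y^\beta/\beta$
with $\beta>2$, or $G_T(y)=\frac12(y-\hat y)^2$ with $\hat y>0$. In
both cases $(yG_T'(y))_+$ is nondecreasing for $y>0$, so the
optimality system and the subdomain problems still have unique
solutions. Choose $\bar y=1$ in the first case and $\bar y=2\hat y$ in
the second. Then $\chi:=\bar yG_T''(\bar y)/G_T'(\bar y)$ equals
$\beta-1$ or $2$, so $\chi>1$. Given $c_1,c_2>0$, we take $N=2$ and
\[
u_*=\frac{c_1+c_2}T,\qquad t_1=\frac{c_1}{u_*},\qquad
y_0=\bar y\,e^{c_1+c_2},\qquad \nu=\frac{\bar yG_T'(\bar y)}{u_*}.
\]
Then $u_*$ is the optimal control and $y_*(T)=\bar y$. On $I_1$,
formula~\eqref{eq:lin} gives $x_1'=c_1z_1/(1+c_1)$. On $I_2$,
linearizing $\nu u=y(T)G_T'(y(T))$ gives
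$\mu=(1+\chi)(x_1-c_2\mu)$, and $z_1'=x_1-\mu$. Two linearized
iterations therefore multiply $(x_1,z_1)$ by $-\rho$, where
\[
\rho=\frac{c_1}{1+c_1}\Big(\frac{1+\chi}{1+(1+\chi)c_2}-1\Big).
\]
This factor tends to $\chi>1$ as $c_1\to\infty$ and $c_2\to0$, which
proves the last result.

\begin{theorem}\label{thm:diverge}
Let $G_T(y)=y^\beta/\beta$ with any $\beta>2$, or
$G_T(y)=\frac12(y-\hat y)^2$ with any $\hat y>0$. Then there are
$y_0,\nu>0$ and a decomposition into two subdomains for which the
solution of the scalar problem is a repelling fixed point of the
Schwarz algorithm~\eqref{eq:SD1}.
\end{theorem}

The convergence of SD$_1$ without overlap thus needs neither a linear
optimality system nor a diagonalizable spatial operator. For the
positive bilinear problems studied here, it follows from the
balance~\eqref{eq:local} between the errors that enter and leave a
subdomain. Among positive powers of the state, the square is the
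largest for which convergence is unconditional.

Our analysis is continuous in time and assumes exact subdomain solves.
We have not treated time discretization or Neumann transmission
conditions. We also do not know whether the square of the logarithm in
Theorem~\ref{thm:scalable} is needed, or when relaxation restores
global convergence for positive targets.

\end{document}
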